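# Counting Local Policies: A Short Proof of the Limitation of Monotonic Value Function Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

Monotonic value function factorization lets cooperating agents act greedily on local utilities, at a cost in expressiveness. Li et al. (2024) quantified this cost: when optimal joint actions are uniformly random and the number $n$ of agents reaches a logarithmic threshold, the expected fraction of states at which the optimum is recovered is at most $\frac{e+1}{|A|}\delta^{n-1}$ for some $\delta\in(0,1)$. Their argument combines a balls-into-bins tail estimate with successive conditioning on the agents. In this paper, we replace both by one application of Jensen's inequality and a sum over local policies. The proof is self-contained, keeps the original threshold, and allows the factorization to be chosen with full knowledge of the true value function. It also lowers $e+1$ to $2+\sqrt2$ and gives an explicit $\delta$ that depends only on the number $|A|$ of actions per agent. This dependence cannot be removed.

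## Introduction

In cooperative multi-agent reinforcement learning (MARL), methods such as VDN (Sunehag et al. 2018) and QMIX (Rashid et al. 2018) write the joint action value as a monotonic function of per-agent utilities. Each agent can then choose its action from its own state. The truly optimal action, however, may depend on the states of all agents.

The main theorem of the ConcaveQ paper (Li et al. 2024, Theorem 1) measures the resulting loss: for a random value function, monotonic factorization recovers the optimum on an exponentially small fraction of states. The original argument treats the agents one at a time. It bounds the first agent's success probability through a max-load problem, and must then control each further agent conditioned on the success of the earlier ones. This is delicate, because the factorization itself depends on the random optimal actions.

Our proof treats all agents at once. A factorization selects one of a small number of local policies, and each fixed local policy is optimal on a binomially distributed number of states. Summing exponential moments over these policies gives, in one line, the bound
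$$\frac{2}{|S|^{n-1}}+\frac{1}{|A|^{n/2}}$$
on the expected fraction, where $S$ and $A$ are the state and action sets of one agent. The theorem follows by comparing each term with $\delta^{n-1}/|A|$. No tail bound, conditioning or case distinction is needed.

## Background

**Monotonic Factorization.** There are $n$ agents, with joint state $\mathbf s=(s_1,\dots,s_n)\in S^n$ and joint action $\mathbf u=(u_1,\dots,u_n)\in A^n$. The sets are finite, and $|S|,|A|\ge2$, as is needed for the threshold in the theorem to be defined. A monotonic factorization is a function
$$Q_{mono}(\mathbf s,\mathbf u)=f\big(\mathbf s,Q_1(s_1,u_1),\dots,Q_n(s_n,u_n)\big),$$
where $f$ is non-decreasing in each of its last $n$ arguments. Given the true joint action-value function $Q_{jt}$, the set of recovered states is
$$S_{mono}=\Big\{\mathbf s:\ \arg\max_{\mathbf u}Q_{mono}(\mathbf s,\mathbf u)=\arg\max_{\mathbf u}Q_{jt}(\mathbf s,\mathbf u)\Big\}.$$

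**Uniformly Distributed Optimal Actions.** We say that the optimal actions are uniformly distributed if each $Q_{jt}(\mathbf s,\cdot)$ has a unique maximizer $\mathbf u^*(\mathbf s)$, and $\mathbf u^*$ is a uniformly random map from $S^n$ to $A^n$. Equivalently, the $\mathbf u^*(\mathbf s)$ are independent and uniform on $A^n$. This spells out the balls-into-bins model of Li et al. (2024), whose Chernoff bound uses independence across states. Appendix A.2 explains why the model has to be read this way. The functions $f,Q_1,\dots,Q_n$ may depend arbitrarily on $Q_{jt}$.

## Related Work

**Limitations of Value Factorization.** Son et al. (2019), Mahajan et al. (2019) and Rashid et al. (2020) give games on which monotonic factorization selects suboptimal actions. Tao et al. (2026) study such failures through the stable points of training. Hong, Jin, and Tang (2022) observe that decomposition under the Individual-Global-Max (IGM) principle is lossy when local observations are insufficient.

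The closest work is Li et al. (2024), and we know of no other proof of their theorem. The statement is theirs, as is the observation that an agent's greedy action cannot vary with the other agents' states. They expand the success probability into $n$ conditional probabilities. The first is bounded using a Chernoff bound, a union bound and a split of the expected maximum load into two cases. They then take $\delta$ to be the minimum of the remaining factors. An upper bound on the product calls for the maximum instead, together with an estimate keeping it away from $1$ as $n$ grows. Our proof does not need this step.

**Maxima over Finite Classes.** Bounding an expected maximum by Jensen's inequality and a sum of exponential moments is a standard device, often credited to Pisier; see Boucheron, Lugosi, and Massart (2013, Section 2.5). Enumerating deterministic local strategies is also standard for random nonlocal games. For example, Amr, Palazuelos, and Villanueva (2019, Section 4) combine it with Chernoff and union bounds.

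Neither technique is ours. Our contribution is to apply them to this theorem with the base $|A|^{n/2}$ in the exponential moment. A constant base would lose a factor of order $n$ at the threshold.

## Bounding the Fraction of Recovered States

The following is Theorem 1 of Li et al. (2024), with a smaller constant and an explicit $\delta$.

**Theorem 1.** *Suppose that $n\ge\log_{|S|}(2|A|\log_2|A|)+1$ and that the optimal actions of $Q_{jt}$ are uniformly distributed. Let $\delta=2^{-1/\log_2(2|A|)}\in(0,1)$. Then every monotonic factorization, even one chosen after seeing $Q_{jt}$, satisfies*
$$\frac{E(|S_{mono}|)}{|S|^n}\ \le\ \frac{2+\sqrt2}{|A|}\,\delta^{n-1}\ <\ \frac{e+1}{|A|}\,\delta^{n-1}.$$

**Proof.** The argument is short enough to give here in full.

***Step 1:** Pass to local policies.* A *local policy* is a map $\pi(\mathbf s)=(\pi_1(s_1),\dots,\pi_n(s_n))$ with each $\pi_i:S\to A$. Let $Z_\pi$ be the number of states with $\pi(\mathbf s)=\mathbf u^*(\mathbf s)$. If each $\pi_i(s_i)$ is chosen to maximize $Q_i(s_i,\cdot)$, then by monotonicity $\pi(\mathbf s)$ maximizes $Q_{mono}(\mathbf s,\cdot)$, so $\pi=\mathbf u^*$ on $S_{mono}$. Hence $|S_{mono}|\le\max_\pi Z_\pi$.

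***Step 2:** Sum over all local policies.* Put $t=|A|^{n/2}>1$. There are $|A|^{n|S|}=t^{2|S|}$ local policies. A fixed one agrees with $\mathbf u^*$ at each state independently, with probability $t^{-2}$. By Jensen's inequality and Step 1,
$$t^{E(|S_{mono}|)}\le E\big(t^{|S_{mono}|}\big)\le\sum_\pi E\big(t^{Z_\pi}\big)=t^{2|S|}\Big(1+\frac{t-1}{t^2}\Big)^{|S|^n}\le t^{\,2|S|+|S|^n/t}.$$
The last inequality holds because $1-\frac1t\le\ln t$, so that $1+\frac{t-1}{t^2}\le1+\frac{\ln t}{t}\le t^{1/t}$. Comparing exponents gives
$$\frac{E(|S_{mono}|)}{|S|^n}\le\frac{2}{|S|^{n-1}}+\frac1{|A|^{n/2}}.\tag{1}$$

***Step 3:** Use the threshold.* The hypothesis gives $|S|^{n-1}\ge2|A|$, and in particular $n\ge2$. Let $\theta=1/\log_2(2|A|)\le\frac12$, so that $(2|A|)^\theta=2$ and $\delta=2^{-\theta}$. Since $x\le x^\theta$ on $[0,1]$ and $|S|,|A|\ge2$,
$$\frac{2|A|}{|S|^{n-1}}\le\Big(\frac{2|A|}{|S|^{n-1}}\Big)^{\theta}\le2\,\delta^{n-1},\qquad \frac{|A|}{|A|^{n/2}}\le2^{1-n/2}\le\sqrt2\,\delta^{n-1}.$$
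Add these two bounds, divide by $|A|$, and apply Eq. (1). Finally, $2+\sqrt2<3.5<e+1$. ∎

Eq. (1) holds for every $n\ge1$, since the threshold enters only in Step 3. Monotonicity is used only to ensure that locally greedy actions are jointly greedy, so the theorem also holds for every IGM factorization with utilities $Q_i(s_i,u_i)$.

The next proposition is not needed for Theorem 1. It shows that the "constant $\delta$" of the original statement cannot be an absolute constant.

**Proposition 1.** *Under uniformly distributed optimal actions, there is a monotonic factorization for which $|S_{mono}|\ge|S|$ always holds. Consequently, Eq. (1) is tight up to a factor $5/2$ when $|A|\ge|S|^2$, and the bound $\frac{e+1}{|A|}\delta^{n-1}$ cannot hold throughout the range of Theorem 1 with a single $\delta<1$.*

**Proof Sketch.** The diagonal states $(x,\dots,x)$ share no local state, so one additive factorization recovers all of them. Taking $|S|=2$ and $n$ exactly at the threshold then forces $\delta\to1$ as $|A|$ grows. Appendix A.1 has the details.

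## Conclusions

The limitation theorem of Li et al. (2024) follows from counting local policies and computing one binomial moment. This removes the max-load analysis and the conditioning on agents. It also gives a smaller leading constant, an explicit $\delta$ independent of $n$ and $|S|$, and a bound that is valid for any number of agents.

# Appendix

## Organization of the Appendix

Section A.1 proves Proposition 1, and Section A.2 discusses the probabilistic model. The proof of Theorem 1 uses neither.

## A.1 Proof of Proposition 1

Set $Q_i(x,a)=1$ if $a$ is the $i$-th component of $\mathbf u^*(x,\dots,x)$, and $Q_i(x,a)=0$ otherwise. Let $Q_{mono}=\sum_iQ_i$. At each of the $|S|$ diagonal states, the unique maximizer of $Q_{mono}$ is the true optimal action. The recovered fraction is therefore at least $|S|^{1-n}$.

If $|A|\ge|S|^2$, the right side of Eq. (1) is at most $2|S|^{1-n}+|S|^{-n}\le\frac52|S|^{1-n}$. This proves the tightness claim.

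For the last claim, let $j\ge1$ be an integer, and take $k=2^j$, $|S|=2$, $|A|=2^k$ and $n=k+j+2$. Then $|S|^{n-1}=2k|A|=2|A|\log_2|A|$, so $n$ is exactly at the threshold. For the factorization above, the bound $\frac{e+1}{|A|}\delta^{n-1}$ requires
$$\delta\ge\big(2(e+1)k\big)^{-1/(k+j+1)}.$$
The right side tends to $1$ as $j\to\infty$. ∎

## A.2 Details of the Model

Exponential decay in $n$ fails if any one of the following features of the model is simply dropped.

- **Unique optima.** If $Q_{jt}$ is constant, a constant $Q_{mono}$ recovers every state.
- **Independence across states.** If one uniformly random joint action is optimal at all states, an additive factorization recovers every state.
- **Uniformity of the joint action.** Suppose that at each state, independently, all agents share one uniformly random optimal action. A factorization that always selects $(a,\dots,a)$, for a fixed $a\in A$, recovers an expected fraction $1/|A|$ for every $n$.

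One could also read the original statement as assuming uniformity only for each agent separately, while letting $\delta$ depend on $n$. The same argument covers this reading. Assume only that the first components $u_1^*(\mathbf s)$ are independent and uniform on $A$. Run Steps 1 and 2 with base $e$ over the $|A|^{|S|}$ maps $\pi_1$, counting the states with $\pi_1(s_1)=u_1^*(\mathbf s)$. This gives
$$e^{E(|S_{mono}|)}\le|A|^{|S|}\Big(1+\frac{e-1}{|A|}\Big)^{|S|^n}.$$
Taking logarithms and using $|S|^{n-1}\ge2|A|\log_2|A|$, we obtain
$$\frac{E(|S_{mono}|)}{|S|^n}\le\frac{\ln|A|}{|S|^{n-1}}+\frac{e-1}{|A|}\le\frac e{|A|}.$$
The last expression equals $\frac{e+1}{|A|}\delta^{n-1}$ for $\delta=\big(e/(e+1)\big)^{1/(n-1)}\in(0,1)$.
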